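# The Number of Error Radii Needed for Full-Order Safety of the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order model predictive control (MPC) can certify full-order constraints by propagating a few error radii along with the reduced model. We determine how many transverse radii are needed for the heat equation on $N$ nodes in $n\le3$ space dimensions, with a disturbance bounded in root mean square and a state limit at every node. Fix the reduced dimension and a sufficiently large bound on the constraint tightening. If the comparison system is linear in the radii, as in CoRE-MPC, the least number of radii over all norms and reduced models is $\log_{4/n}\log N+O(1)$. For recursively propagated intersections of ellipsoids, under any propagation law, it is $1$, $\log^*N+O(1)$, and $\log_2\log N+O(1)$ for $n=1,2,3$. For each number of radii, we find the optimal tightening up to logarithmic factors. It follows that CoRE-MPC needs a reduced dimension of at least $N^{n/4-o(1)}$ to be feasible on this system. In contrast, one transverse radius is order-optimal if its $2n$-th power is propagated in an explicit norm. Under Lipschitz and terminal conditions, this radius gives a safe and recursively feasible MPC for semilinear systems.

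## I. Introduction

A controller that plans with a reduced-order model (ROM) must keep a margin from the constraints, because the full-order model (FOM) departs from the plan. When the FOM discretizes a partial differential equation, this margin should stay bounded as the mesh is refined, since the physical system does not change.

Several MPC schemes obtain the margin from a small error-bounding system. For linear FOMs, Löhning et al. [1] propagate one radius, and Köhler, Scholz, and Zeilinger [2] propagate an optimized squared radius. Alora et al. [3] treat nonlinear FOMs with an invariant manifold. CoRE-MPC, due to Pabon, Köhler, Kasichainula, and Pavone [4], handles general nonlinear ROMs with a tangential and a transverse radius. Its authors leave open how to certify tight bounds at the finite-element scale, and what further sensing of the transverse error can achieve.

A single quadratic certificate has known limits. The invariant-ellipsoid bound [5] can greatly overestimate the peak-to-peak gain [6], and infinite-dimensional systems may have no coercive quadratic Lyapunov function [7]. Homogeneous Lyapunov functions of other degrees are studied in [8], and enclosures with several time scales are used against the wrapping effect in [9]. These results do not say how many radii suffice. We know of no earlier lower bound that allows several coupled radii, time-varying shapes, a nonlinear ROM, and measurements.

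*Contribution:* We determine this number for the discretized heat equation, with nodewise constraints and the norm-bounded disturbance model of [4].

- **Lower bound:** Theorem 6 bounds the margin of every $k$-radius certificate that either has ellipsoidal sections or is linear in the $q$-th powers of arbitrary norms. It holds for every ROM and every choice of $r$ linear sensors, even if they are read continuously. Corollary 7 applies it to CoRE-MPC.
- **Matching construction:** Theorem 9 attains the bound up to logarithmic factors, uniformly in $N$, $r$, and $k$. Together the two theorems give Table I.
- **Closed-loop guarantees:** With $q=2n$, one transverse radius attains the smallest possible margin up to a constant. Theorem 12 uses it in an MPC for semilinear systems that has the same number of states as CoRE-MPC.

**Table I.** Least number of transverse radii for a mesh-independent margin, up to an additive constant, at fixed $r$ (Corollary 10). The entries $1$ are exact.

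| Certificate | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|
| $q=1$ (the law of [4]), any norms | $\log_4\log N$ | $\log_2\log N$ | $\log_{4/3}\log N$ |
| $q=2$, or ellipsoids with any law | $1$ | $\log^*N$ | $\log_2\log N$ |
| $q=3$ | $1$ | $1$ | $\log_4\log N$ |
| $q=4$ | $1$ | $1$ | $\log^*N$ |
| $q\ge5$ | $1$ | $1$ | $1$ |

*Outline:* Section II defines the certificates. Section III proves the lower and upper bounds, Section IV gives the controller, and Section V works out examples.

*Notation:* For $x,y\in\mathbb R^N$, $\langle x,y\rangle:=N^{-1}\sum_\xi x(\xi)y(\xi)$, where $\xi$ runs over the nodes. The associated norm is $\|\cdot\|$, and $\|x\|_\infty:=\max_\xi|x(\xi)|$. Inequalities and powers of vectors are componentwise. We write $\log^{(k)}$ for the $k$-fold iterate of $\max\{1,\log(\cdot)\}$, and $\log^*m$ for the least $k\ge1$ with $\log^{(k)}m=1$. Positive constants $c,C$ depend only on the parameters $n,q,\kappa,T$ introduced below.

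## II. Problem Formulation

The FOM and its constraints are
$$\dot x=-\Lambda x+f(x,u)+d,\qquad u\in\mathcal U,\qquad \|x\|_\infty\le x_{\max},\tag{1}$$
where $x\in\mathbb R^N$ and $d$ is any piecewise continuous signal with $\|d(t)\|\le\bar d$, for a given $\bar d>0$. Until Section IV, $f(x,u)=Bu$ with an arbitrary matrix $B$.

**Assumption 1** (Diffusion in dimension $n\in\{1,2,3\}$). *The matrix $\Lambda$ is symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $\phi_j$. Let $E_j:=\operatorname{span}\{\phi_1,\dots,\phi_j\}$. For some $\kappa\ge1$ and all $j$,*
$$\kappa^{-1}j^{2/n}\le\lambda_j\le\kappa j^{2/n},\qquad \|x\|_\infty\le\sqrt{\kappa j}\,\|x\|\quad(x\in E_j).$$

The finite-difference Dirichlet Laplacian on the unit cube satisfies this with $\kappa=4\pi^2n$ on every uniform grid. Indeed, its eigenvalue with multi-index $\mathbf i$ lies between $4|\mathbf i|^2$ and $\pi^2|\mathbf i|^2$, and its eigenvectors are bounded by $2^{n/2}$.

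The controller measures only $Px$, where $P\in\mathbb R^{r\times N}$ and $N\ge2r$. Additional sensors count as rows of $P$. As in [4], a ROM with state $z$ has a lifting $\Phi$ with $P\Phi(z)=z$. Its tangential error is $Px-z$ and its transverse error is $x-\Phi(Px)$.

*Certificates:* A *hidden arc* is a continuous, piecewise $C^1$ curve $e:[s,t]\to\ker P$. Its *effort* is the function $\eta:=\|\dot e+\Lambda e\|/\bar d$. Adding a hidden arc with $\eta\le1$ to an undisturbed trajectory gives an admissible trajectory with the same input and measurements.

A *certificate* on $[0,T]$ is a family of sets $K(t)\subset\ker P$, with $0\in K(0)$, such that every hidden arc with $\eta\le1$ that starts in $K(s)$ ends in $K(t)$. Its *margin* is
$$\sup\{\|e\|_\infty:\ e\in K(t)\cap(-K(t)),\ t\in[0,T]\}.$$
We consider two classes with $k$ radii.

- *Ellipsoidal:* Each $K(t)$ is defined by $k$ convex quadratic inequalities. Their centers and shapes may vary arbitrarily in time.
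- *Power-$q$*, for an integer $q\ge1$: Here $K(t)=\{e:|e|_{i,t}\le\rho_i(t),\ i=1,\dots,k\}$ for arbitrary seminorms $|\cdot|_{i,t}$. There are an integrable Metzler matrix $M(t)$ and an integrable vector $b(t)\ge0$ such that, along every hidden arc, $v:=(|e|_{i,t}^q)_i$ and $\rho^q$ are absolutely continuous and satisfy, almost everywhere,
$$\dot v\le Mv+b\,\eta^q,\qquad \tfrac{d}{dt}\rho^q\ge M\rho^q+b.\tag{2}$$

CoRE-MPC has $q=k=1$, as verified in Corollary 7. The bound of [2, Prop. 2] has $q=2$ and $k=1$.

**Remark 2** (Scope). Suppose a controller maintains enclosures $X(t)$ of the state recursively, so that every FOM motion from $X(s)$ that is compatible with the inputs and measurements ends in $X(t)$. If $x^0$ is the undisturbed closed-loop trajectory, then $K(t):=(X(t)-x^0(t))\cap\ker P$ is a certificate. If the enclosures respect (1), its margin is at most $x_{\max}$. A condition $\|L(x-\Phi(Px))\|\le\rho$ contributes one quadratic inequality, however nonlinear $\Phi$ is. Conditions on $Px$ alone contribute none. Thus feedback, resets, and any number of tangential radii are allowed.

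*The unavoidable margin:* Put $H_j:=E_j\cap\ker P$ and $\omega_j:=\max\{\kappa,4/T\}\,j^{2/n}$. We use two facts repeatedly.

- **(F1)** For $y\in H_j$, the *ramp* that grows linearly from $0$ to $y$ in time $1/\omega_j\le T/4$ is a hidden arc with effort at most $2\omega_j\|y\|/\bar d$.
- **(F2)** A subspace of dimension $D$ contains a unit vector with $\|x\|_\infty\ge\sqrt D$. To see this, take an orthonormal basis $\{\psi\}$ and a node with $\sum_\psi\psi(\xi)^2\ge D$, and normalize $\sum_\psi\psi(\xi)\psi$.

Since $\dim H_{2r}\ge r$, every certificate has margin at least $cW_r$, where
$$W_r:=\bar d\,r^{1/2-2/n}.$$
The ramps to $\pm y$ are indistinguishable, so no controller that measures only $Px$ can enforce a limit $x_{\max}<cW_r$ either. The problem is to find the factor by which $k$ radii must exceed $W_r$.

## III. Optimal Certificates with $k$ Radii

Set $q=2$ for ellipsoidal certificates. Define $a:=1-q(1-n/4)<1$ and
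$$\Omega_k(m):=\begin{cases}m^{\theta_k},&a>0,\\ (\log^{(k)}m)^{n/4},&a=0,\\ 1,&a<0,\end{cases}\qquad\text{where}\quad \frac1{\theta_k}:=\frac{nq}{2}\sum_{l=1}^k a^{-l}\quad(a>0).$$
The case $a=0$ occurs for $(n,q)=(2,2)$ and $(3,4)$. We show that the optimal factor is $\Omega_k(N/r)$, up to logarithms.

The lower bound rests on two observations. At most times, each spatial scale is bounded by a radius that renews itself at about the decay rate of that scale, or more slowly. Such a radius cannot bound much finer scales. Well-separated scales therefore need different radii.

### A. Slow Radii

In Sections III-A and III-B, fix a certificate of either class with margin at most $W:=wW_r$, where $w\ge3$. Rescale so that $\bar d=1$, which gives $W\le w$.

For $t\ge T/2$, (F1) shows that $K(t)$ contains a neighborhood of $0$ in $\ker P$. We attach a seminorm $p_i^t$ to each radius.

For a power-$q$ certificate, let $p_i^t:=|\cdot|_{i,t}/\rho_i(t)$. If $\rho_i(t)=0$, the seminorm $|\cdot|_{i,t}$ vanishes identically and we set $p_i^t:=0$.

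For an ellipsoidal certificate, a convex quadratic that is nonpositive near $0$ is either negative at $0$ or identically zero. The $i$-th inequality can therefore be written as $\varphi(e):=\|Le\|^2+2\langle h,e\rangle-1\le0$. Let
$$\hat p_i^t(e):=\big(\|Le\|^2+\langle h,e\rangle^2\big)^{1/2},\qquad p_i^t(e):=|\langle h,e\rangle|+\hat p_i^t(e).$$
Then $\hat p_i^t\le p_i^t\le2\hat p_i^t$, and $p_i^t(e)\le1$ exactly when $\varphi(e)\le0$ and $\varphi(-e)\le0$.

In both classes, $p^t:=\max_ip_i^t$ has unit ball $K(t)\cap(-K(t))$. The margin bound and (F1) give
$$\|e\|_\infty\le Wp^t(e),\qquad p^t(y)\le2\omega_j\|y\|\quad(y\in H_j).\tag{3}$$

Call radius $i$ *$\Gamma$-slow* at $t\in[3T/4,T]$ if, for every $s\in[t-T/4,t)$, some hidden arc $e$ on $[s,t]$ satisfies
$$\eta\le\tfrac12,\qquad p^s(e(s))\le1,\qquad p_i^t(e(t))\ge1-\Gamma(t-s).\tag{4}$$

**Lemma 3** (Slow radii are loose at fine scales). *If radius $i$ is $\Gamma$-slow at $t$, then*
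$$p_i^t(y)^q\le C\Gamma\omega_j^{q-1}\|y\|^q\qquad(y\in H_j,\ 1\le j\le N).\tag{5}$$
*For a power-$q$ certificate and vectors $y_\beta\in H_{2^\beta}$, also*
$$p_i^t\Big(\sum_\beta y_\beta\Big)^q\le C\Gamma\sum_\beta\omega_{2^\beta}^{q-1}\|y_\beta\|^q.\tag{6}$$

*Proof. Ellipsoidal case:* By homogeneity, assume $\|y\|=1/(4\omega_j)$, so the ramp to $y$ has effort at most $1/2$. Let $x$ be the endpoint of the arc (4) with $s=t-1/\omega_j$, and choose its sign so that $\langle h,x\rangle\ge0$. Then $\epsilon:=1-p_i^t(x)$ satisfies $0\le\epsilon\le\min\{1,\Gamma/\omega_j\}$.

Adding and subtracting the ramp gives $x\pm y\in K(t)$. The inequalities $\varphi(x\pm y)\le0$ yield
$$\|Ly\|^2+2\big|\langle Lx,Ly\rangle+\langle h,y\rangle\big|\le-\varphi(x)=\epsilon\big(1-\langle h,x\rangle+\hat p_i^t(x)\big)\le2\epsilon.$$
Since $\|Lx\|\le1$, we get $\|Ly\|\le\sqrt{2\epsilon}$ and $|\langle h,y\rangle|\le\epsilon+\sqrt{2\epsilon}$. Hence $p_i^t(y)\le7\sqrt\epsilon$, which proves (5).

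*Power-$q$ case:* We may assume $\rho_i(t)>0$. Let $\Psi\ge0$ be the transition matrix of $M$, and put
$$\chi(\tau):=[\Psi(t,t-\tau)\,b(t-\tau)]_i/\rho_i(t)^q\ge0.$$
Apply variation of constants to both inequalities in (2), along the arc (4) with $s=t-\tau$. This gives
$$p_i^t(e(t))^q\le1-(1-2^{-q})\int_0^\tau\chi.$$
Since $1-p^q\le q(1-p)$ for $p\in[0,1]$, it follows that $\int_0^\tau\chi\le2q\Gamma\tau$ for all $\tau\le T/4$.

Now consider a hidden arc from $0$ to $y$ on $[t-T/4,t]$. Suppose its effort at time $t-\tau$ is at most $\bar\eta(\tau)$, where $\bar\eta$ is nonincreasing. By (2) and the layer-cake formula,
$$p_i^t(y)^q\le\int_0^{T/4}\chi\,\bar\eta^q\le2q\Gamma\int_0^{T/4}\bar\eta^q.$$
A single ramp ending at time $t$ gives (5). For a sum of such ramps, take $\bar\eta(\tau)=\sum2\omega_{2^\beta}\|y_\beta\|$, summed over those $\beta$ with $\tau\omega_{2^\beta}\le1$. The $\omega_{2^\beta}$ grow geometrically, so Hölder's inequality gives
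$$\bar\eta(\tau)^q\le C\sum_{\beta:\ \tau\omega_{2^\beta}\le1}(\tau\omega_{2^\beta})^{-1/2}\big(\omega_{2^\beta}\|y_\beta\|\big)^q.$$
Integrating over $\tau$ proves (6). ∎

### B. The Lower Bound

We test the certificate with vectors that are nearly invisible to the sensors. A *scale* is an integer $m\ge m_0:=\lceil C_0\log^2(rw)\rceil$ with $j:=rm\le N$. For a given scale, write $\omega:=\omega_j$ and $J:=\lceil\log_2(2w\omega)\rceil$. Since $J+1\le C(\log(rw)+\log m)$, we can fix $C_0$ so that every scale satisfies $m\ge256$ and $J+1\le\sqrt m$.

The subspace
$$S:=\{x\in E_j:\ P\Lambda^\alpha x=0,\ 0\le\alpha\le J\}$$
has codimension at most $r\sqrt m\le j/2$ in $E_j$. Let $\Pi$ be the orthogonal projector onto $H_j$, and let $Z:=\Pi\Lambda/(2\omega)$ on $H_j$. Then
$$\|Z\|\le\tfrac12,\qquad Z^\alpha x=(\Lambda/2\omega)^\alpha x\quad(x\in S,\ \alpha\le J).\tag{7}$$
A *probe* is a nonzero $x\in S$. Radius $i$ *detects* $x$ at time $t$ if
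$$\max_{\alpha\ge0}p_i^t(Z^\alpha x)\ge\|x\|_\infty/W.$$

**Lemma 4** (Detection by a slow radius). *For every probe $x$ and every $\Gamma>0$, there is an open exceptional set of measure at most $12\omega T/\Gamma$ with the following property. At each $t\in[3T/4,T]$ outside it, some $\Gamma$-slow radius detects $x$.*

*Proof.* Assume $\|x\|=1$. For $t\in[T/2,T]$, let
$$\mu(t):=\max_{\alpha\ge0}p^t(Z^\alpha x),\qquad G(t):=2\omega t-\log\mu(t).$$
The maximum exists because $Z^\alpha x\to0$. By (3), $1/w\le\|x\|_\infty/W\le\mu(t)\le2\omega$.

Given $t$, choose $i$ and $\alpha$ with $p_i^t(Z^\alpha x)=\mu(t)$. Then radius $i$ detects $x$. For $s\in[T/2,t)$, consider the hidden arc
$$e(\tau):=\frac{\exp(-2\omega(t-s))}{\mu(s)}\exp\big(2\omega(t-\tau)Z\big)Z^\alpha x,\qquad\tau\in[s,t].$$
By the exponential series, $e(\tau)$ is a combination of the vectors $Z^{\alpha'}x$ with nonnegative coefficients whose sum is at most $1/\mu(s)\le w$. In particular, $p^s(e(s))\le1$.

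The forcing of this arc is $\dot e+\Lambda e=(I-\Pi)\Lambda e$. By (7), $(I-\Pi)\Lambda Z^{\alpha'}x$ vanishes for $\alpha'<J$, and otherwise has norm at most $\omega2^{-J}\le1/(2w)$. The effort is therefore at most $1/2$. The certificate property, applied to $\pm e$, gives
$$1\ge p_i^t(e(t))=\exp\big(G(s)-G(t)\big).$$
Thus $G$ is nondecreasing. Moreover, radius $i$ is $\Gamma$-slow unless $G(t)-G(s)>\Gamma(t-s)$ for some $s$.

Extend $G$ by constants outside $[T/2,T]$. Its Stieltjes measure has mass at most $\omega T+\log(2w\omega)\le2\omega T$, because $J\le\sqrt m\le\omega T$. The Hardy–Littlewood inequality [10, Thm. 7.4] states that the centered maximal function of a finite measure on $\mathbb R$ exceeds a level $\gamma$ on a set of measure at most $3/\gamma$ times the mass. This set is open. For $\gamma=\Gamma/2$ it contains every $t$ for which such an $s$ exists. ∎

Let $g(m):=m^{2a/n}$ if $a>0$, and $g(m):=(\log m)^{q-1}$ if $a=0$.

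**Lemma 5** (Probes that slow radii miss). *Let $a\ge0$. At each scale $m$ there is a random probe $x$, taking finitely many values, such that for every $t$, every $\Gamma$, and every radius $i$ that is $\Gamma$-slow at $t$,*
$$\Pr(i\text{ detects }x\text{ at }t)\le C\,w^q\,\Gamma\,r^{-2/n}/g(m).$$

*Proof.* Note that $W^q=w^qr^{2(a-1)/n}$ and $2(q-1)/n-q/2=-2a/n$.

*Case $a>0$:* By (F2), there is a unit probe with $\|x\|_\infty\ge\sqrt{j/2}$. If radius $i$ detects it, then (5) gives $(j/2)^{q/2}\le CW^q\Gamma\omega^{q-1}$. After adjusting $C$, this says that the claimed bound is at least $1$. This deterministic probe therefore suffices.

*Case $a=0$:* Let $\mathcal B$ be the set of integers $\beta$ with $2r\sqrt m\le2^\beta\le rm$. Since $m\ge256$, we have $|\mathcal B|\ge\frac14\log_2m$. For $\beta\in\mathcal B$, the space $S\cap E_{2^\beta}$ has dimension at least $2^{\beta-1}$. We can therefore choose successively mutually orthogonal subspaces $U_\beta\subset S\cap E_{2^\beta}$ of dimension $2^{\beta-2}$, with orthonormal bases $\mathcal O_\beta$. For each node $\xi$, put
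$$x_\beta^\xi:=2^{-\beta}\sum_{\psi\in\mathcal O_\beta}\psi(\xi)\psi,\qquad x^\xi:=\sum_{\beta\in\mathcal B}x_\beta^\xi.$$
Assumption 1 gives $\|x_\beta^\xi\|^2\le\kappa2^{-\beta}$. Write $\mathbb E$ for the average over nodes. Then $\mathbb E\,x^\xi(\xi)=|\mathcal B|/4$, so $\mathbb E\|x^\xi\|_\infty^q\ge(|\mathcal B|/4)^q$. We claim that
$$\mathbb E\sum_{\alpha\ge0}p_i^t(Z^\alpha x^\xi)^q\le C\Gamma|\mathcal B|.\tag{8}$$

By (5), the terms with $\alpha>J$ sum to at most $C\Gamma\omega^{q-1}2^{-Jq}\le C\Gamma$. For $\alpha\le J$, (7) shows that $Z^\alpha$ maps $U_\beta$ into $H_{2^\beta}$ with norm at most $2^{-\alpha}$. Also $\omega_{2^\beta}^{q-1}\le C2^{\beta q/2}$, because $a=0$.

In the power-$q$ case, (6) now bounds the $\alpha$-th term by $C\Gamma2^{-\alpha q}|\mathcal B|$. In the ellipsoidal case, $q=n=2$ and $(\hat p_i^t)^2$ is a quadratic form. Orthonormality and (5) give
$$\mathbb E\,\hat p_i^t(Z^\alpha x^\xi)^2=\sum_{\beta\in\mathcal B}4^{-\beta}\sum_{\psi\in\mathcal O_\beta}\hat p_i^t(Z^\alpha\psi)^2\le C\Gamma4^{-\alpha}|\mathcal B|.$$
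This proves (8) in both cases.

Finally, draw $x^\xi$ with probability proportional to $\|x^\xi\|_\infty^q$. Detection implies $\|x^\xi\|_\infty^q\le W^q\sum_\alpha p_i^t(Z^\alpha x^\xi)^q$. By (8), its probability is at most $CW^q\Gamma|\mathcal B|^{1-q}$, as required. ∎

**Theorem 6** (Lower bound). *Let Assumption 1 hold, and let $P\in\mathbb R^{r\times N}$ with $N\ge2r$. Suppose a power-$q$ or ellipsoidal certificate with $k$ radii has margin at most $wW_r$, where $w\ge3$. Then*
$$w\log^4(rw)\ge c\,\Omega_k(N/r).$$
*The constant $c$ does not depend on $N$, $r$, $k$, or $P$.*

*Proof.* The claim is trivial for $a<0$. For $a\ge0$, start from $m_0$ and define
$$m_{l+1}:=\big\lceil g^{-1}\big(C_1w^q2^lm_l^{2/n}\big)\big\rceil,\tag{9}$$
where the constant $C_1\ge125$ is fixed below. This sequence is nondecreasing. For $a=0$, this follows from $5m^{2/9}\ge\log m$.

*Counting radii:* We show that $m_k>N/r$. Otherwise $m_0,\dots,m_k$ are all scales. At scale $m_l$, use the random probe of Lemma 5 and the rate $\Gamma_l:=2^{l+8}\omega_{rm_l}$.

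By Lemma 4, Fubini's theorem, and Markov's inequality, the times that are exceptional with probability greater than $1/2$ have measure at most $24\cdot2^{-l-8}T$. These bounds sum to less than $T/4$. We can therefore fix one time $t\in[3T/4,T]$ that is exceptional with probability at most $1/2$ at each of the $k+1$ scales.

Lemma 4 gives a radius $i_0$ that is $\Gamma_0$-slow at $t$. Suppose that $l<k$ and that distinct radii $i_0,\dots,i_l$ have been found, with slowness rates $\Gamma_0,\dots,\Gamma_l$. These rates sum to at most $2\Gamma_l$. By Lemma 5 and (9), the probability that one of these radii detects the probe of scale $m_{l+1}$ is at most $C/C_1$. Fix $C_1$ so that this is less than $1/2$.

Some probe of that scale is then missed by all of $i_0,\dots,i_l$ and does not have $t$ as an exceptional time. By Lemma 4, a $\Gamma_{l+1}$-slow radius $i_{l+1}$ detects it, and this radius must be new. We obtain $k+1$ distinct radii, a contradiction.

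*Growth for $a>0$:* By (9),
$$\log m_{l+1}\le a^{-1}\big[\log m_l+\tfrac{nq}{2}\log w+C(l+1)\big].$$
Since $\sum_l(l+1)a^l<\infty$, iteration gives $\log m_k\le\theta_k^{-1}\log w+a^{-k}(\log m_0+C)$. Using $\theta_ka^{-k}\le2$, we obtain $(N/r)^{\theta_k}\le Cwm_0^2$.

*Growth for $a=0$:* Let $y_l:=2(C_1w^q2^lm_l^{2/n})^{1/(q-1)}\ge10$, so that $m_{l+1}=\lceil\exp(y_l/2)\rceil$. Since $q\ge2$ and $n\ge2$,
$$y_{l+1}\le2m_{l+1}y_l\le4y_l\exp(y_l/2)\le\exp(y_l).$$
Also $N/r<m_k\le\exp(y_{k-1})$, so $\log^{(k)}(N/r)\le y_0$. Raising this to the power $n/4=(q-1)/q$ gives $\Omega_k(N/r)\le Cwm_0$.

In both cases, $m_0\le C\log^2(rw)$ completes the proof. ∎

**Corollary 7** (CoRE-MPC under mesh refinement). *Let Assumption 1 hold with $f=Bu$, and fix $\kappa$, $T$, and $x_{\max}/\bar d$. Suppose the CoRE-MPC problem of [4] with horizon $T$ is feasible for some ROM of dimension $r$, some weighted norm, and some valid bounds, possibly radius-dependent. Then $r\ge c'N^{n/4}/\log^{2n}N$, with $c'>0$ independent of $N\ge2$.*

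*Proof.* We may assume $N\ge2r$. Let $|\cdot|$ be the weighted norm, with inner product $\langle\cdot,\cdot\rangle_\Theta$. Along the feasible plan, put $Q:=I-D\Phi(z)P$. At zero tangential error, the transverse bounds required in [4, Sec. III-B] imply
$$\langle e,-Q\Lambda e\rangle_\Theta\le\mu_\perp|e|^2,\qquad|Qd|\le b_\perp\|d\|/\bar d.$$
At every positive time, the first inequality holds near $0$ in $\ker P$, and hence on all of $\ker P$ by homogeneity.

A hidden arc satisfies $\dot e=Q\dot e=-Q\Lambda e+Q(\dot e+\Lambda e)$. Therefore $\frac{d}{dt}|e|\le\mu_\perp|e|+b_\perp\eta$. The coupling from the tangential radius is nonnegative, so $\dot\rho_\perp\ge\mu_\perp\rho_\perp+b_\perp$. This is a power-$1$ certificate with one radius.

The tightened constraints make $\Phi(z)\pm e$ admissible whenever $e\in\ker P$ and $|e|\le\rho_\perp$. The margin is thus at most $x_{\max}$. Theorem 6, with $\theta_1=1/2$ and $w=\max\{3,x_{\max}/W_r\}$, bounds $\sqrt N$ by a constant multiple of $r^{2/n}\log^4N$. ∎

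### C. A Matching Construction

Let $\mathcal I$ be a set of consecutive mode indices, and let $\Pi_{\mathcal I}$ be the orthogonal projector onto these modes. Let $\Delta_\beta$ project onto the modes in $\mathcal I\cap[2^\beta,2^{\beta+1})$. Put $\nu_\beta:=\kappa^{-1}2^{2\beta/n}$, and let $\nu_{\mathcal I}$ be the least $\nu_\beta$ with $\Delta_\beta\neq0$. Define $|e|_{\mathcal I}:=\|\Pi_{\mathcal I}e\|$ for $q=1$, and
$$|e|_{\mathcal I}^q:=\sum_\beta\nu_\beta^{q-1}\|\Delta_\beta e\|^q\qquad(q\ge2).\tag{10}$$
This is a discrete Besov norm. The next lemma is a differential form of the classical dyadic estimates for the heat equation; see [11].

**Lemma 8** (Band radii). *If $\dot e=-\Lambda e+\zeta$, then almost everywhere*
$$\tfrac{d}{dt}|e|_{\mathcal I}^q\le-\nu_{\mathcal I}|e|_{\mathcal I}^q+\|\zeta\|^q.\tag{11}$$
*Moreover, $\|\Pi_{\mathcal I}e\|_\infty\le c_{\mathcal I}|e|_{\mathcal I}$, where*
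$$c_{\mathcal I}:=C\begin{cases}(\max\mathcal I)^{2a/(nq)},&a>0,\\ \big(1+\log(\max\mathcal I/\min\mathcal I)\big)^{n/4},&a=0,\\ (\min\mathcal I)^{2a/(nq)},&a<0.\end{cases}$$

*Proof.* For $q=1$, both claims follow directly from Assumption 1. For $q\ge2$, the norm $A:=\|\Delta_\beta e\|$ satisfies $\dot A\le-\nu_\beta A+\|\Delta_\beta\zeta\|$. Young's inequality gives
$$\tfrac{d}{dt}\big(\nu_\beta^{q-1}A^q\big)\le-\nu_\beta^qA^q+\|\Delta_\beta\zeta\|^q.$$
Summing over $\beta$ proves (11), because $\sum_\beta\|\Delta_\beta\zeta\|^q\le\|\zeta\|^q$.

Assumption 1 also gives $\|\Delta_\beta e\|_\infty\le C2^{2a\beta/(nq)}\nu_\beta^{1-1/q}A$. Summing with Hölder's inequality yields $c_{\mathcal I}$. For $a=0$, we use $1-1/q=n/4$. ∎

**Theorem 9** (Upper bound). *Let Assumption 1 hold, let $N\ge2r$, and let $P$ measure the first $r$ modes. For all $k,q\ge1$, there is a power-$q$ certificate with at most $k$ radii and margin at most $CW_r\Omega_k(N/r)$. For $q=2$, it is also ellipsoidal.*

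*Proof.* Take positive reals $m_0=1,m_1,\dots,m_k$ with $m_k\ge N/r$. Assign each mode $j>r$ to the least $l$ with $j\le rm_{l+1}$. This gives bands $\mathcal I_l\subset(rm_l,rm_{l+1}]$.

Give each nonempty band $\mathcal I$ the constant radius $\rho_{\mathcal I}:=\bar d\,\nu_{\mathcal I}^{-1/q}$. By Lemma 8, this defines a power-$q$ certificate with diagonal $M$ and margin at most $\sum c_{\mathcal I}\rho_{\mathcal I}$.

*Case $a<0$:* A single band gives the margin $C\bar d\,r^{2(a-1)/(nq)}=CW_r$.

*Case $a>0$:* For a parameter $w>0$, define $m_{l+1}^a:=m_l(2^{-l}w)^{nq/2}$. Band $l$ then contributes at most $CW_r2^{-l}w$. Furthermore,
$$\log m_k=\frac{nq}{2}\sum_{l<k}a^{l-k}(\log w-l\log2)\ge\theta_k^{-1}(\log w-C).$$
Choosing $w$ as a large constant times $(N/r)^{\theta_k}$ ensures $m_k\ge N/r$.

*Case $a=0$:* We may assume $k\le\log^*(N/r)$, since $\Omega_k(N/r)=1$ from that value on. Put $L_l:=\log^{(k-l)}(N/r)$, with $L_k=N/r$, and set $m_l:=L_l^{12}$ for $l\ge1$. Band $0$ contributes at most $CW_rL_0^{n/4}$. Band $l\ge1$ contributes at most $CW_rL_l^{n/4-24/(nq)}\le CW_r/L_l$. For $1\le l<k$, we have $L_{l+1}=\exp(L_l)\ge2L_l$, so the latter contributions sum to at most $CW_r$. ∎

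**Corollary 10** (Number of radii). *Let Assumption 1 hold with fixed $\kappa$. Fix $T$, $r$, and a sufficiently large $w$. As $N\to\infty$, the least number of radii that achieves margin at most $wW_r$ for some $P$ is $\log_{1/a}\log N+O(1)$ if $a>0$, is $\log^*N+O(1)$ if $a=0$, and is $1$ if $a<0$.*

*Proof.* By Theorem 6, $\Omega_k(N/r)$ must stay bounded. For $a>0$, we have $ca^k\le\theta_k\le2a^k$, which gives the lower estimate. For $a=0$, the estimate follows from the definition of $\log^*$. In the three cases, Theorem 9 applies with $k=\lceil\log_{1/a}\log N\rceil$, $k=\log^*N$, and $k=1$, respectively. ∎

## IV. Predictive Control with One Transverse Radius

Take $q=2n$, so that $a<0$, and use the single band $\mathcal I=\{r+1,\dots,N\}$. Abbreviate $|\cdot|:=|\cdot|_{\mathcal I}$, $\nu:=\nu_{\mathcal I}$, and $c_\perp:=c_{\mathcal I}$. The function (10) is then a polynomial of degree $2$, $4$, or $6$.

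We now allow any $C^1$ map $f$ in (1). Identify the reduced space with $E_r$, so that $P$ is the orthogonal projector onto it. The ROM and its errors are
$$\dot z=-\Lambda z+Pf(z,u),\qquad e_\parallel:=Px-z,\qquad e_\perp:=(I-P)x.\tag{12}$$
Let $\mathcal Z\subset E_r$ and $\mathcal U$ be compact, and fix $\bar\rho\in\mathbb R^2$ with $\bar\rho>0$. Choose continuous nonnegative functions $b$ and $\gamma=(\gamma_\parallel,\gamma_\perp)$ on $\mathcal Z\times\mathcal U$ such that, whenever $(\|e_\parallel\|,|e_\perp|)\le\bar\rho$,
$$\|(I-P)f(z,u)\|\le b,\qquad\|f(z+e_\parallel+e_\perp,u)-f(z,u)\|\le\gamma_\parallel\|e_\parallel\|+\gamma_\perp|e_\perp|.\tag{13}$$
The radii $\rho=(\rho_\parallel,\rho_\perp)$ evolve by
$$\dot\rho_\parallel=-\lambda_1\rho_\parallel+\gamma^\top\rho+\bar d,\qquad\tfrac{d}{dt}\rho_\perp^q=-\nu\rho_\perp^q+(\gamma^\top\rho+b+\bar d)^q,\tag{14}$$
and the path constraints are
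$$\|z\|_\infty+\sqrt{\kappa r}\,\rho_\parallel+c_\perp\rho_\perp\le x_{\max},\qquad(z,u)\in\mathcal Z\times\mathcal U,\qquad\rho<\bar\rho.\tag{15}$$

The receding-horizon structure is that of [3], [4]. At the times $t_i=i\delta$, with $0<\delta\le T$, the controller minimizes a task cost over plans on $[0,T]$ with piecewise continuous inputs. The plans must satisfy (12), (14), (15), and
$$\|Px(t_i)-z(0)\|\le\rho_\parallel(0),\qquad\rho_\perp(0)=\sigma_i,\qquad(z(T),\rho(T))\in\mathcal X_f.\tag{16}$$
It applies a feasible plan for time $\delta$ and sets $\sigma_{i+1}:=\rho_\perp(\delta)$.

**Assumption 11** (Terminal set). *From every point of $\mathcal X_f$, some piecewise continuous input on $[0,\delta]$ keeps $(z,\rho)$ in $\mathcal X_f$ and satisfies (15).*

**Theorem 12** (Closed-loop guarantees). *Let Assumptions 1 and 11 and the bounds (13) hold. Let $\sigma_0>0$ satisfy $\sigma_0\ge|e_\perp(0)|$, and suppose the problem is feasible at time $0$. Then it is feasible at every $t_i$, and the closed-loop FOM satisfies the constraints in (1) for every admissible disturbance.*

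*Proof. Containment:* Consider a feasible plan with $\sigma_i>0$ and $\sigma_i\ge|e_\perp(t_i)|$. Let $\rho^\epsilon$ solve (14) with both initial radii increased by $\epsilon>0$. Since $\rho_\perp$ stays positive, (14) is locally Lipschitz along the plan. Hence $\rho^\epsilon\to\rho$ uniformly on $[0,\delta]$, and $\rho^\epsilon<\bar\rho$ for small $\epsilon$.

Each error solves an equation $\dot e=-\Lambda e+\zeta$. While both errors lie within $\rho^\epsilon$, (13) bounds $\|\zeta\|$ by $\gamma^\top\rho^\epsilon+\bar d$ for $e_\parallel$, and by $\gamma^\top\rho^\epsilon+b+\bar d$ for $e_\perp$. By (11) and (14), the gaps
$$D_\parallel:=\rho_\parallel^\epsilon-\|e_\parallel\|,\qquad D_\perp:=(\rho_\perp^\epsilon)^q-|e_\perp|^q$$
satisfy $\dot D_\parallel\ge-\lambda_1D_\parallel$ and $\dot D_\perp\ge-\nu D_\perp$. They start positive, so they remain positive. Letting $\epsilon\to0$ shows that the errors lie within $\rho$ on $[0,\delta]$. Assumption 1, Lemma 8, and (15) then give the constraints in (1).

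*Recursive feasibility:* We use the shifting argument of [3], [4]. Containment at time $\delta$ shows that the shifted plan meets the initial conditions in (16). It also gives $\sigma_{i+1}\ge|e_\perp(t_{i+1})|$, and $\sigma_{i+1}>0$ by (14). Assumption 11 extends the shifted plan to the full horizon, and the claim follows by induction. ∎

**Remark 13** (Mesh independence). Put $\|e\|_*:=\|e\|_\infty+\|\Lambda^{1/2}e\|$. By Lemma 8 and Hölder's inequality, $\|e\|_*\le C|e|$ on $\ker P$. On $E_r$, the ratio $\|e\|_*/\|e\|$ is bounded independently of $N$.

Suppose $\|f(0,u)\|$ is bounded, and $f(\cdot,u)$ is Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$ on bounded sets, both uniformly in $N$ and $u$. For fixed $r$, fixed $\bar\rho$, and $\mathcal Z$ in a fixed ball, $b$ and $\gamma$ can then be chosen independently of $N$. This covers nodewise $C^1$ reaction terms. It also covers the Burgers term $x\odot Dx$, a nodewise product with a difference operator satisfying $\|Dx\|\le C\|\Lambda^{1/2}x\|$.

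## V. Examples

The following examples are analytical. We report no simulations.

### A. A Fixed Number of Radii

*Setup:* Take the finite-difference heat equation on the unit cube, with $r$ fixed.

*Results:* Table II lists the best achievable margin as $N\to\infty$. By Theorems 6 and 9, an entry $\Omega$ means that this margin lies between constant multiples of $\Omega/\log^4\Omega$ and $\Omega$.

**Table II.** Growth of the optimal margin with $k$ transverse radii.

| Certificate | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $q=1$, $n=1$ | $N^{1/2}$ | $N^{1/10}$ | $N^{1/42}$ |
| $q=1$, $n=2$ | $N^{1/2}$ | $N^{1/6}$ | $N^{1/14}$ |
| $q=1$, $n=3$ | $N^{1/2}$ | $N^{3/14}$ | $N^{9/74}$ |
| Ellipsoidal, $n=2$ | $\sqrt{\log N}$ | $\sqrt{\log\log N}$ | $\sqrt{\log\log\log N}$ |
| Ellipsoidal, $n=3$ | $N^{1/6}$ | $N^{1/18}$ | $N^{1/42}$ |
| $q=2n$ | $1$ | $1$ | $1$ |

### B. Feasibility in Three Dimensions

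*Setup:* Take $n=3$, $f=Bu$, $0\in\mathcal U$, and $x(0)=0$. In Section IV, choose $r=1$, $\gamma=0$, $b=\|(I-P)Bu\|$, a set $\mathcal Z\ni0$, and a large $\bar\rho$.

*Results:* The point $z=0$, $\rho=\bar d\,(1/\lambda_1,\nu^{-1/6})$ is an equilibrium of (12) and (14) for $u=0$. It satisfies (15) once $x_{\max}\ge C\bar d$. With $\sigma_0=\bar d\,\nu^{-1/6}$, it serves as both the terminal set and the initial plan.

Three prediction states therefore give a safe and recursively feasible controller on every mesh. For the same data, Corollary 7 shows that CoRE-MPC needs at least $N^{3/4-o(1)}$ states.

## VI. Conclusion

For the discretized heat equation, we have determined the optimal margin of power-$q$ and ellipsoidal certificates up to logarithmic factors, and the required number of radii up to an additive constant. With a linear comparison system and a fixed number of radii, no choice of norms, lifting, or fixed number of sensors gives a mesh-independent margin. In two and three dimensions, the same holds for ellipsoids under any propagation law. Propagating the $2n$-th power of one Besov norm removes the obstruction without adding states.

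The lower bound uses disturbances that fill the root-mean-square ball and constraints at every node. It does not cover spatially smooth disturbances or elastic structures such as the soft robot of [4]. These cases, and the exact logarithmic factor in Theorem 6, are not settled here.
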